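\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Leader-Following Consensus Under Scheduled Undirected Topologies: A Trace Formula for Resonantly Coupled Linear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study leader-following consensus of $N$ identical linear agents $(A,B,C)$ of order $n$. They share a constant relative-output gain $K$, and the designer may switch each link of their undirected connected network on and off. If the agents are exponentially unstable, and $K$ and the number of leader links are fixed, then every averaged system is unstable for large $N$. We show that switching on the time scale of the agents can remove this limit.

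Call $(A,BKC)$ resonant if $\tr BKC>0$, a Lie rank condition holds, and some on-off pattern produces a sufficiently strong period-doubling resonance in a single follower. For resonant pairs, the infimum over all schedules of the growth exponent of the consensus error is exactly $(\tr A-\bar d\,\tr BKC)/n$, where $\bar d$ is the mean degree of the followers. It is approached by periodic schedules whose dwell time does not depend on the network. Consequently, every stabilizable and detectable agent with linearly independent $CB$ and $CAB$ has one constant gain that achieves consensus, without observers, on all such networks of all sizes. The schedule depends on the network, and we give no bound on its period or overshoot.
\end{abstract}

\section{Introduction}

Consensus is the basic task in the coordination of multi-agent systems. For linear time invariant (LTI) agents on a fixed graph, it is decided by the agent dynamics and the eigenvalues of the graph. Much less is understood about how the dynamics and the topology interact when the graph switches.

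Early results for jointly connected graphs \cite{scardovi,nicheng} excluded exponentially unstable agents. Ni, Wang and Xiong \cite{nwx}, building on \cite{stilwell}, proposed to treat stabilizable and detectable agents by averaging. They choose a gain that stabilizes each of a sequence of averaged systems, and they add communicating observers when only outputs are measured. They also pursue two further goals: switching on the same time scale as the agents, and a gain that does not depend on global information. Their theorems, however, require short averaging windows and a lower bound on the eigenvalues of the averaged graphs. Later work \cite{wzf,clh} treats a given undirected switching signal of any speed, provided that the instability is below an explicit margin. The gain there also grows with the network; in \cite{clh} it contains a factor of order $N^3$.

This dependence on size is a real obstacle. On a fixed undirected network with few leader links, the slowest mode is almost unaffected by a bounded gain. The stability margin of a symmetric vehicle platoon decays like $N^{-2}$ \cite{bmh}, and related scaling failures are studied in \cite{tegling}. One remedy is to make the coupling asymmetric \cite{hao}, which is not possible when links are reciprocal. It is also known that switching at a finite speed can do better than averaging predicts. On-off coupling can enlarge the range of synchronization \cite{cqh,jeter}, and Zhang and Strogatz \cite{zs} designed temporal networks that synchronize with less total coupling than any static network. To our knowledge, the best performance attainable by scheduling the links of a given network has not been determined.

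We determine it under a condition, called resonance, that concerns one follower and one link. For resonant agents the spectrum of the graph plays no role, and only the number of links matters. The contributions are the following.
\begin{itemize}
\item For resonant agents on any undirected connected network, the optimal exponent is given by a trace formula. This yields a necessary and sufficient condition for consensus by scheduling.
\item The optimum is approached with a dwell time that depends only on the agent and its gain. Consensus can be achieved even though every averaged system is unstable.
\item Every stabilizable and detectable agent with linearly independent $CB$ and $CAB$ has a constant output gain that serves all undirected connected networks under suitable schedules. This includes agents that no constant output feedback can stabilize.
\end{itemize}
In contrast with \cite{nwx,wzf,clh}, the switching signal here is designed rather than given.

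Several ideas come from elsewhere. The trace is the classical limit for stabilization by vibrations and by noise \cite{meerkov,acw}, where the perturbations are not tied to a network. Stabilizing one plant by a freely time-varying output gain is Brockett's problem \cite{brockett}. Lowering a growth rate by exchanging expanding and contracting directions is a standard device for matrix products; see \cite{bochi}. We use a form of the San Martin--Tonelli theory of matrix semigroups \cite{smt}, whose connection with positivity and invariant cones is developed in \cite{rocio,castelani}. The new step is to show that one resonant link removes all such positivity obstructions, in a network of any size and under a fixed dwell time.

Section 2 formulates the problem and collects preliminary lemmas. Section 3 proves the trace formula. Section 4 constructs the output gain. Section 5 works out two examples, and Section 6 concludes.

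\section{Problem Formulation and Preliminaries}

We write $\alpha(\cdot)$ for the largest real part of an eigenvalue and $\rho(\cdot)$ for the spectral radius. The Lie algebras of real and of real traceless $q\times q$ matrices are $gl_q$ and $sl_q$. The group of real $q\times q$ matrices with positive determinant is $GL_q^+$. A property is \emph{generic} if it holds outside a proper algebraic subset.

The leader and the $N$ followers obey
\[
\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i\quad(1\le i\le N),\qquad y_i=Cx_i\quad (0\le i\le N),
\]
with $x_i\in\R^n$, $u_i\in\R^m$ and $y_i\in\R^l$. A \emph{link} is either an undirected edge $\{i,j\}$ between followers or an edge $(0,i)$ from the leader. The protocol is
\begin{equation}\label{protocol}
u_i=K\Big(\sum_{j\in\mathcal N_i(t)}(y_j-y_i)+d_i(t)(y_0-y_i)\Big).
\end{equation}
Here $K$ is constant and $\mathcal N_i(t)$ is the set of followers joined to $i$ by an active link. The number $d_i(t)$ is $1$ if the link $(0,i)$ is active and $0$ otherwise. Let $\cP$ be the family of sets of links that are allowed to be active together.

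\begin{assumption}\label{net}
The available links between followers form an undirected connected graph, and there are $N_0\ge1$ leader links. The family $\cP$ contains the empty set and every single link.
\end{assumption}

The main case is that of \emph{unrestricted} switching, where $\cP$ contains all sets of available links. Smaller families describe limits on simultaneous use.

Let $\mathbf e_i$ be the unit vectors of $\R^N$. Put $v_e=\mathbf e_i-\mathbf e_j$ for $e=\{i,j\}$ and $v_e=\mathbf e_i$ for $e=(0,i)$. The structure matrix of $p\in\cP$ is $\cH_p=\sum_{e\in p}v_ev_e^T$. The largest admissible mean degree is
\[
\bar d=\frac1N\max_{p\in\cP}\tr\cH_p .
\]
Under unrestricted switching, $\bar d\ge 2-1/N\ge1$.

\begin{definition}[Schedules]
A \emph{schedule} is a piecewise constant map $\sigma:[0,\infty)\to\cP$. It has \emph{dwell time} $\tau$ if each of its constant pieces lasts at least $\tau$.
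\end{definition}

With $\Gamma=BKC$, the stacked errors $\varepsilon_i=x_i-x_0$ satisfy
\begin{equation}\label{error}
\dot\varepsilon=\cA_{\sigma(t)}\varepsilon,\qquad \cA_p=I_N\otimes A-\cH_p\otimes\Gamma .
\end{equation}
Let $\Phi_\sigma(t)$ be the transition matrix from time $0$. The schedule \emph{achieves consensus} if $\Phi_\sigma(t)\to0$. Its \emph{exponent} is
\[
\gamma(\sigma)=\limsup_{t\to\infty}\frac1t\ln\|\Phi_\sigma(t)\| .
\]
If $\sigma$ has period $T$, then $\gamma(\sigma)=T^{-1}\ln\rho(\Phi_\sigma(T))$.

\begin{definition}[Words, flips and resonance]\label{res}
A \emph{word} of duration $t=s_1+\dots+s_L$ is a product
\[
M=e^{s_L(A-\iota_L\Gamma)}\cdots e^{s_1(A-\iota_1\Gamma)},\qquad s_j>0,\quad \iota_j\in\{0,1\}.
\]
It is a \emph{flip} if its eigenvalues can be listed as $\mu_1,\dots,\mu_n$ so that
\begin{itemize}
\item $\mu_1$ and $\mu_n$ are negative real numbers and the others are not;
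\item $|\mu_1|>|\mu|>|\mu_n|$ whenever $\mu$ is one of $\mu_2,\dots,\mu_{n-1}$ or an eigenvalue of $e^{tA}$.
\end{itemize}
The pair $(A,\Gamma)$ is \emph{resonant} if
\begin{itemize}
\item[(R1)] $\tr\Gamma>0$;
\item[(R2)] $A$ and $\Gamma$ generate the Lie algebra $gl_n$;
\item[(R3)] some word is a flip.
\end{itemize}
\end{definition}

A word is the transition matrix of a single follower whose leader link is switched on and off. A flip is a period-doubling parametric resonance that outgrows the free motion in both directions of time. It requires $n\ge2$. Since $\mu_1$ and $\mu_n$ are simple, the flip conditions persist under small changes of $(M,t)$.

We need three lemmas. The first is the classical accessibility theorem \cite{krener}. The density statement follows from analyticity.

\begin{lemma}\label{access}
Let $X_1,\dots,X_r$ generate the Lie algebra of a matrix Lie group $G$. There are indices $i_1,\dots,i_L$ such that
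$(s_1,\dots,s_L)\mapsto e^{s_LX_{i_L}}\cdots e^{s_1X_{i_1}}$
is a submersion into $G$ on an open dense subset of $\R^L$.
\end{lemma}

The second is a special case of the theory in \cite{smt}. A direct proof is given in the appendix. We write $\Delta_k$ for the leading principal minor of order $k$.

\begin{lemma}\label{semigroup}
Let $S\subseteq GL_q^+$ be a nonempty open semigroup that is closed under multiplication by positive scalars. If $S\ne GL_q^+$, then there are a basis of $\R^q$ and an index $1\le k<q$ such that, in this basis, $\Delta_k$ has no zero on $S$.
\end{lemma}

The third is a test for the Lie rank condition.

\begin{lemma}\label{lie}
Let $\mathfrak g\subseteq gl_q$ be a Lie algebra whose only invariant subspaces are $0$ and $\R^q$. Suppose that $\mathfrak g$ contains a matrix $\Pi+F$ of nonzero trace, where $\Pi$ is a rank-one idempotent, $\Pi F=F\Pi=0$ and $\rho(F)<1/3$. Then $\mathfrak g=gl_q$.
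\end{lemma}

\begin{proof}
Use blocks of sizes $1$ and $q-1$ in which $\Pi=\diag(1,0)$. The map $X\mapsto[\Pi+F,X]$ preserves the spaces of block diagonal, upper right and lower left matrices. Its spectra on them lie in the disjoint discs $|z|<2/3$, $|z-1|<1/3$ and $|z+1|<1/3$. Hence $\mathfrak g$ is the sum of its intersections with these three spaces.

Let $V\subseteq\R^{q-1}$ be the space of lower left blocks of $\mathfrak g$. If $\diag(a,Y)\in\mathfrak g$, taking brackets shows that $YV\subseteq V$. So $\R\oplus V$ is invariant under $\mathfrak g$, and $V=\R^{q-1}$. By transposition, $\mathfrak g$ also contains all upper right blocks. These two families generate $sl_q$, and $\Pi+F$ supplies the remaining dimension.
\end{proof}

\section{Leader-Following Consensus Under Scheduled Topologies}

We first record what can be done with fixed graphs, with averaging, and with first-order agents. An \emph{averaged system} is one whose matrix is a convex combination of the $\cA_p$.

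\begin{proposition}\label{baseline}
Let Assumption \ref{net} hold.
\begin{itemize}
\item[(a)] The matrix $\bar\cA$ of every averaged system satisfies
\[
\alpha(\bar\cA)\ge\min_{0\le\lambda\le N_0/N}\alpha(A-\lambda\Gamma).
\]
The right side tends to $\alpha(A)$ as $N_0/N\to0$.
\item[(b)] If $n=1$ and $\Gamma\ge0$, then every schedule has $\gamma(\sigma)\ge A-\Gamma N_0/N$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Write $\bar\cA=I_N\otimes A-\bar\cH\otimes\Gamma$. The matrix $\bar\cH$ is positive semidefinite and $\mathbf 1^T\bar\cH\mathbf 1\le N_0$. So it has an eigenvalue $\lambda\in[0,N_0/N]$, and the eigenvalues of $A-\lambda\Gamma$ are eigenvalues of $\bar\cA$.

(b) The solution with $\varepsilon(0)=\mathbf 1$ stays positive. Summing over the active links gives
\[
\frac{d}{dt}\sum_i\ln\varepsilon_i
=NA+\Gamma\sum_{\{i,j\}}\Big(\frac{\varepsilon_i}{\varepsilon_j}+\frac{\varepsilon_j}{\varepsilon_i}-2\Big)-\Gamma\sum_id_i(t)\ge NA-\Gamma N_0 .\qedhere
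\]
\end{proof}

Thus, if $\alpha(A)>0$ and $K$ and $N_0$ are fixed, all averaged systems are unstable for large $N$. For first-order agents no schedule can help. Resonant agents behave differently.

\begin{theorem}\label{main}
Let $(A,\Gamma)$ be resonant. There is $\tau>0$, depending only on $(A,\Gamma)$, such that the following hold for every $N$ and every network satisfying Assumption \ref{net}. Put
\begin{equation}\label{formula}
\gamma^*=\frac{\tr A-\bar d\,\tr\Gamma}{n}.
\end{equation}
\begin{itemize}
\item[(i)] Every schedule has $\gamma(\sigma)\ge\gamma^*$.
\item[(ii)] For every $\eta>0$ there is a periodic schedule with dwell time $\tau$ and $\gamma(\sigma)<\gamma^*+\eta$. It uses one graph of mean degree $\bar d$ during all but a fraction $\eta$ of the time.
\item[(iii)] Some schedule achieves consensus if and only if $\tr A<\bar d\,\tr\Gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
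Put $q=nN$. By Liouville's formula and (R1),
\[
\|\Phi_\sigma(t)\|^q\ge\det\Phi_\sigma(t)=\exp\int_0^t\big(N\tr A-\tr\cH_{\sigma(s)}\tr\Gamma\big)\,ds\ge e^{q\gamma^*t}.
\]
This proves (i) and the necessity in (iii). Sufficiency follows from (ii), which we prove in five steps. The first two involve only one follower. The next two show that, up to a positive factor, every matrix in $GL_q^+$ is a transition matrix of the network.

\medskip\noindent\emph{Step 1: a flip in general position.}
We claim that there is a flip $M$, of some duration $t$, such that none of the numbers
\begin{equation}\label{products}
e^{t\zeta}\prod_{j\in J}\mu_j
\end{equation}
is a negative real. Here $J\subseteq\{2,\dots,n-1\}$, and $\zeta$ is any finite sum of eigenvalues of $A$. Repetitions and the empty sum are allowed.

Consider $\diag(A,1)$ and $\diag(A-\Gamma,1)$. By (R2), their iterated brackets span $sl_n\oplus0$. By (R1), they therefore generate $gl_n\oplus\R$. Lemma \ref{access} shows that the pairs (word, duration) fill open subsets of $GL_n^+\times\R$ arbitrarily close to $(I,0)$. Appending such words to a flip gives a nonempty open set of pairs $(M,t)$, each of which is realized by a flip.

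Within this set take $M$ with simple eigenvalues. We can vary independently $t$ and the arguments $\theta_1,\theta_2,\dots$ of the eigenvalues of $M$ in the open upper half plane. The real numbers among $\mu_2,\dots,\mu_{n-1}$ are positive. So the argument of \eqref{products} is, modulo $2\pi$, a linear form in $(t,\theta_1,\theta_2,\dots)$. Each form equals $\pi$ modulo $2\pi$ only on a null set, and there are countably many forms. The claim follows.

\medskip\noindent\emph{Step 2: the dwell time.}
Fix this flip, with durations $s_1,\dots,s_L$. Let $M(r)$ be the word with durations $rs_1,\dots,rs_L$. It is analytic in $r$, and $M(0)=I$. By analytic perturbation theory \cite[Ch.~II, \S1]{kato}, there is $r_1\in(0,1)$ such that the eigenvalues of $M(r)$, with multiplicity, are given by functions analytic on $(0,r_1)$. These functions tend to $1$ as $r\to0$. Set
\[
\tau=\tfrac12\,r_1\min_js_j .
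\]
This number does not depend on the network.

\medskip\noindent\emph{Step 3: the matrices $\cA_p$ generate $gl_q$.}
Let $\mathfrak g$ be the Lie algebra they generate, and let $P_e=v_ev_e^T/\|v_e\|^2$. By Assumption \ref{net}, $\mathfrak g$ contains $I_N\otimes A$ and every $P_e\otimes\Gamma$. The space $\{X:P_e\otimes X\in\mathfrak g\}$ is stable under brackets with $A$ and with $\Gamma$, so it is an ideal of $gl_n$. It contains $\Gamma$, which is neither scalar nor traceless. It is therefore all of $gl_n$. In particular, $\mathfrak g$ contains a rank-one idempotent.

Let $V\neq0$ be invariant under $\mathfrak g$. The vectors $v_e$ span $\R^N$, so $(P_e\otimes I)V\ne0$ for some $e$. Then $V\supseteq v_e\otimes\R^n$. If a link $f$ shares a follower with $e$, then $v_f^Tv_e\ne0$, and so $V\supseteq v_f\otimes\R^n$. By connectivity, $V=\R^q$. Lemma \ref{lie}, with $F=0$, gives $\mathfrak g=gl_q$.

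\medskip\noindent\emph{Step 4: every matrix is reachable up to a positive factor.}
Call a nonempty product of factors $e^{s\cA_p}$, with $p\in\cP$ and $s\ge\tau$, a \emph{$\tau$-product}. Let $\mathcal S$ be the semigroup of positive multiples of $\tau$-products, and let $S$ be its interior. By Step 3 and Lemma \ref{access}, $S$ is nonempty. Also $\mathcal SS\subseteq S$ and $S\mathcal S\subseteq S$. We claim that $S=GL_q^+$.

Suppose not, and take the basis and the index $k$ given by Lemma \ref{semigroup}. Switch one leader link according to $M(r)$, with all other links off. The resulting transition matrix $Q(r)$ is similar to
\[
M(r)\oplus\big(I_{N-1}\otimes e^{rtA}\big),
\]
and it lies in $\mathcal S$ for $r_1/2\le r\le1$. Let $U\subseteq S$ be an open ball. For each integer $j\ge1$, the function
\[
(g,g',r)\longmapsto\Delta_k\big(g\,Q(r)^jg'\big)
\]
has no zero on the connected set $U\times U\times[r_1/2,1]$. Its sign is therefore constant. Hence
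\begin{equation}\label{positive}
a_j:=\Delta_k\big(g_1Q(1)^jg_1'\big)\,\Delta_k\big(g_2Q(r)^jg_2'\big)>0\qquad(j\ge1)
\end{equation}
for all $g_1,g_1',g_2,g_2'\in U$ and all $r\in[r_1/2,1]$.

Let $X^{(k)}$ denote the matrix of $k\times k$ minors of $X$. The map $X\mapsto X^{(k)}$ is multiplicative, and the eigenvalues of $X^{(k)}$ are the products of $k$ eigenvalues of $X$ with distinct indices. Fix $r$ and put
\[
Z=Q(1)^{(k)}\otimes Q(r)^{(k)}.
\]
Then $a_j=(\xi_1\otimes\xi_2)Z^j(\xi_1'\otimes\xi_2')$, where $\xi_i$ is the first row of $g_i^{(k)}$ and $\xi_i'$ is the first column of $(g_i')^{(k)}$. Distinct minors are linearly independent polynomials. So, as the four matrices range over $U$, the rows $\xi_1\otimes\xi_2$ span the whole space, and so do the columns $\xi_1'\otimes\xi_2'$. By the spectral radius formula, some choice gives $\limsup_ja_j^{1/j}=\rho(Z)$.

Pringsheim's theorem states that a power series with nonnegative coefficients and radius of convergence $R\in(0,\infty)$ is singular at $R$. The series $\sum a_jz^j$ is a rational function whose poles are reciprocals of eigenvalues of $Z$. By \eqref{positive}, $\rho(Z)$ is thus an eigenvalue of $Z$. It follows that
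\begin{equation}\label{nu}
\nu\,\nu'(r)>0
\end{equation}
for some eigenvalue $\nu$ of $Q(1)^{(k)}$ of largest modulus and some eigenvalue $\nu'(r)$ of $Q(r)^{(k)}$.

There are finitely many choices of $\nu$. By Step 2, the eigenvalues $\nu'(r)$ are given on $(0,r_1)$ by finitely many nonvanishing analytic functions, each tending to $1$ as $r\to0$. So one pair $(\nu,\nu'(\cdot))$ satisfies \eqref{nu} for uncountably many $r\in(r_1/2,r_1)$. The real-analytic function $\nu\nu'(r)/|\nu\nu'(r)|$ then equals $1$ on all of $(0,r_1)$. Letting $r\to0$ gives $\nu>0$.

On the other hand, $\mu_1$ is strictly the largest eigenvalue of $Q(1)$ in modulus, and $\mu_n$ is strictly the smallest. Since $1\le k<q$, the product $\nu$ contains $\mu_1$ and omits $\mu_n$. So $\nu$ is the negative number $\mu_1$ times a number of the form \eqref{products}. By Step 1 it cannot be positive. This contradiction proves that $\mathcal S=GL_q^+$.

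\medskip\noindent\emph{Step 5: equalizing the modes.}
For $g\in GL_q^+$, let $\vartheta(g)$ be the infimum of the durations of the $\tau$-products that are positive multiples of $g$. By Step 4 it is finite, and $\vartheta(gg')\le\vartheta(g)+\vartheta(g')$. By Lemma \ref{access}, $\vartheta$ is bounded on some nonempty open set $O$. For $g_0\in O$, it is then bounded on the neighborhood $Og_0^{-1}g$ of any $g$. Hence $\vartheta$ is at most some $\vartheta_0$ on the compact set where $\|g\|\le2$ and $\|g^{-1}\|\le2$. Taking a polar decomposition and a root of its positive definite factor gives
\begin{equation}\label{cost}
\vartheta(g)\le\vartheta_0\big(2+\log_2\max\{\|g\|,\|g^{-1}\|\}\big).
\end{equation}

Choose $p\in\cP$ with $\tr\cH_p=N\bar d$, so that $\tr\cA_p=q\gamma^*$. Write $\cA_p=D+R$, where $D$ acts on each real generalized eigenspace of $\cA_p$ as the real part of the eigenvalue. Then $D$ is diagonalizable over $\R$ and commutes with $R$. The norms $\|e^{\pm sR}\|$ grow at most polynomially in $s$. Let $W\in GL_q^+$ permute an eigenbasis of $D$ cyclically, up to signs.

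By \eqref{cost}, some $\tau$-product of duration $O(\ln s)$, as $s\to\infty$, is a positive multiple of $We^{-sR}$. Let one period of $\sigma$ consist of the graph $p$ for a time $s\ge\tau$, followed by this product. The period is $T=s+O(\ln s)$, and $\Phi_\sigma(T)$ is a positive multiple of $We^{sD}$. Since
\[
(We^{sD})^q=\pm e^{s\tr D}I,
\]
all eigenvalues of $\Phi_\sigma(T)$ have the same modulus. Liouville's formula now gives
\[
\gamma(\sigma)=\frac{\ln\det\Phi_\sigma(T)}{qT}=\frac{sq\gamma^*+O(\ln s)}{q\,(s+O(\ln s))}=\gamma^*+O\Big(\frac{\ln s}{s}\Big).
\]
Taking $s$ large proves (ii).
\end{proof}

\begin{remark}
A fixed network has the exponent of its worst mode. The schedules above attain, in the limit, the mean of the exponents of all $nN$ modes. They keep the densest graph on almost all the time, and the interruptions serve to permute the modes. So the time-averaged graph can be arbitrarily close to a fixed graph on which consensus fails.
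\end{remark}

\begin{remark}
If at most one link may be active at a time and $N\ge2$, then $\bar d=2/N$. The condition in (iii) becomes $N\tr A<2\tr\Gamma$. For resonant pairs with $\tr A\le0$, it holds for every $N$.
\end{remark}

\begin{remark}
The proof also covers consensus without a leader on an undirected connected graph with $N\ge2$. Replace $\R^N$ by $\mathbf 1^\perp$ and use any link in Step 4. The hypothesis is then that $(A,2\Gamma)$ is resonant, and $\bar d$ is replaced by $\max_p\tr\cH_p/(N-1)$.
\end{remark}

\begin{remark}\label{limits}
Theorem \ref{main} is an existence result about asymptotic rates. The schedule depends on the model and on the whole network, and so do the constants in Step 5. For each network, a negative exponent survives small errors in the model and the switching times. We do not estimate this tolerance, the period or the overshoot, and we do not claim that they are uniform in $N$. Proposition \ref{baseline}(b) shows that (R3) cannot simply be deleted, but we do not claim that it is necessary.
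\end{remark}

\section{Observer-Free Leader-Following Consensus}

We now construct resonant gains from output measurements.

\begin{assumption}\label{markov}
The matrices $CB$ and $CAB$ are linearly independent.
\end{assumption}

This is generic when $n\ge2$ and the agent has at least two inputs or at least two outputs. It excludes single-input single-output agents, for which resonance must be checked directly. If $C=I$ and $(A,B)$ is controllable, it fails only when $A$ is a multiple of the identity.

\begin{lemma}\label{design}
Let $(A,B,C)$ be controllable and observable and satisfy Assumption \ref{markov}. For every $\kappa>0$ there is $K$ such that $(A,BKC)$ is resonant and $\tr BKC=\kappa$.
\end{lemma}

\begin{proof}
After deleting redundant inputs and outputs, we may assume that $B$ has rank $m$ and $C$ has rank $l$. We write $\langle A|b\rangle$ for the span of $b,Ab,A^2b,\dots$. We use the following elementary fact.
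\begin{itemize}
\item[($*$)] If $X,Y$ are linearly independent matrices and $Xv,Yv$ are dependent for every $v$, then $X$ and $Y$ have rank one and the same range.
\end{itemize}
Indeed, suppose that $X$ has rank at least two. Fix $v$ with $Xv\ne0$ and write $Yv=\lambda Xv$. If $Xv'$ is independent of $Xv$, then comparing $v$, $v'$ and $v+v'$ gives $Yv'=\lambda Xv'$. Such $v'$ are dense, so $Y=\lambda X$, which is a contradiction. The same argument applies to $Y$. Both ranks are therefore one, and a generic $v$ shows that the ranges agree.

\medskip\noindent\emph{Step 1: a gain with a flip.}
By ($*$), either some $v$ makes $CBv$ and $CABv$ independent, or some $w$ makes $w^TCB$ and $w^TCAB$ independent. Transposition takes flips of $(A,\Gamma)$ to flips of $(A^T,\Gamma^T)$, so it suffices to treat the first case.

Put $b=Bv$. Choose $c_0,c_1$ in the row space of $C$ with $c_0b=\kappa$, $c_1b=0$ and $c_1Ab=1$. The matrix
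\[
\Gamma_\omega=b\,(c_0+\omega^2c_1)
\]
has the form $BKC$ and has trace $\kappa$. Complete $b$ to a basis $b,f_3,\dots,f_n$ of $\ker c_1$. In the basis $Ab,\ \omega b,\ f_3,\dots,f_n$ of $\R^n$ we have
\[
A/\omega\to E_{12},\qquad \Gamma_\omega/\omega\to E_{21}\qquad(\omega\to\infty),
\]
where $E_{ij}$ are the matrix units. Hence, in this basis,
\[
e^{(3/\omega)A}\,e^{(\pi/(2\omega))(A-\Gamma_\omega)}\longrightarrow
\begin{pmatrix}-3&1\\-1&0\end{pmatrix}\oplus I_{n-2}.
\]
The $2\times2$ block has eigenvalues $(-3\pm\sqrt5)/2$. The duration $t$ of this word tends to $0$, so the eigenvalues of $e^{tA}$ tend to $1$. The word is thus a flip for large $\omega$.

\medskip\noindent\emph{Step 2: a gain satisfying (R2).}
Choose $b\in\im B$ and $c$ in the row space of $C$ generically, and normalize them so that $cb=1$. This is possible because $CB\ne0$. A generic $b$ has two properties.
\begin{itemize}
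\item[(P1)] $\dim C\langle A|b\rangle\ge\min\{2,l\}$.
\item[(P2)] There are $l-1$ vectors in $\im B$ which, together with $b$, form an input matrix that makes $A$ controllable.
\end{itemize}
For (P1), suppose that the dimension is at most one for all $b$. Every nonzero $CA^jB$ is independent of $CB$ or of $CAB$. By ($*$), all these matrices have the same one-dimensional range, and controllability gives $l=1$. For (P2), observability bounds the geometric multiplicity of each eigenvalue of $A$ by $l$. The Hautus test then shows that $(A,BK)$ is controllable for generic $K\in\R^{m\times l}$. A generic $c$ has the transposed properties.

Let $\mathcal F$ be the linear space of matrices $F=BK'C$ with $Fb=0$ and $cF=0$. These are exactly the products $GC$, where $G:\R^l\to\im B\cap\ker c$ is linear and $GCb=0$. Let $V(F)$ be the smallest subspace that contains $b$ and is invariant under $A$ and $F$. Consider the conditions
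\[
\text{(a) } CV(F)=\R^l,\qquad\text{(b) } (A,[\,b\ \ F\,]) \text{ is controllable}.
\]
Condition (a) gives $\im F\subseteq V(F)$, so (a) and (b) together give $V(F)=\R^n$. Each is a full rank condition, and is generic in $\mathcal F$ as soon as it holds once.

To obtain (b), let $G$ map a basis of a complement of $Cb$ to the vectors in (P2), corrected by multiples of $b$.

To obtain (a), we argue as in Heymann's lemma \cite{heymann}. Start with $V_0=\langle A|b\rangle$ and $w_0=Cb$. As long as $CV_j\ne\R^l$, make two choices.
\begin{itemize}
\item Choose $w_{j+1}\in CV_j$ independent of $w_0,\dots,w_j$.
\item Choose $b_{j+1}\in\im B\cap\ker c$ such that $V_{j+1}=V_j+\langle A|b_{j+1}\rangle$ satisfies $CV_{j+1}\ne CV_j$.
\end{itemize}
The second choice is possible by controllability, since $\im B=\R b\oplus(\im B\cap\ker c)$. The first is possible because $\dim CV_j\ge j+2$, by (P1) and induction. Set $Gw_0=0$ and $Gw_j=b_j$ for $j\ge1$, and extend $G$ by zero on a complement. Then $V(F)$ contains every $V_j$, and (a) holds.

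Thus $V(F)=\R^n$ for generic $F\in\mathcal F$. By transposition, for generic $F$ the vector $c^T$ also generates $\R^n$ under $A^T$ and $F^T$. Take $F$ with both properties, and scale it so that $\rho(F)<1/3$ and $\tr F>-1$.

Let $\Gamma=bc+F$, and let $V$ be invariant under $A$ and $\Gamma$. Then $V$ is invariant under $bc=\lim_j\Gamma^j$, and hence under $F$. Either $b\in V$, which gives $V=\R^n$, or $cV=0$, which gives $V=0$. (This is Norton's irreducibility test.) Lemma \ref{lie} now gives (R2).

\medskip\noindent\emph{Step 3: combining the two.}
Condition (R2) says that a family of brackets, polynomial in $K$, has full rank. By Step 2 it holds for generic $K$, and it is unaffected by nonzero scaling of $K$. Perturb the gain of Step 1 slightly so that (R2) holds, and rescale it to restore the trace $\kappa$. The flip persists.
\end{proof}

Let $\alpha_0$ be the largest real part of an uncontrollable or unobservable eigenvalue of $(A,B,C)$. Put $\alpha_0=-\infty$ if there is none.

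\begin{theorem}\label{output}
Let $(A,B,C)$ be stabilizable and detectable and satisfy Assumption \ref{markov}, and let $\beta>0$. There are a constant gain $K$ and a number $\tau>0$, depending only on $(A,B,C)$ and $\beta$, with the following property. For every $N$ and every network satisfying Assumption \ref{net} with unrestricted switching, some periodic schedule with dwell time $\tau$ achieves consensus under the protocol \eqref{protocol}, with
\[
\gamma(\sigma)\le\max\{-\beta,\alpha_0\}<0 .
\]
\end{theorem}

\begin{proof}
Let $(A_1,B_1,C_1)$, of order $n_1$, be the controllable and observable part in the Kalman decomposition. It has the same Markov parameters as $(A,B,C)$, so it satisfies Assumption \ref{markov}. Apply Lemma \ref{design} to it with $\kappa>\max\{0,\tr A_1+n_1\beta\}$. Since $\bar d\ge1$, the value \eqref{formula} for this part is less than $-\beta$ on every network. Theorem \ref{main} provides $\tau$, and for each network a periodic schedule under which this part has exponent less than $-\beta$.

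In Kalman coordinates, \eqref{error} is block triangular. Its other diagonal blocks are constant, and their eigenvalues have real parts at most $\alpha_0$. The transition matrix over one period is block triangular as well, and the bound follows.
\end{proof}

\begin{remark}
Theorem \ref{output} applies to agents that no constant output feedback stabilizes. Take a minimal realization of $(s^2,\ s)^T/(s^3-1)$. Here $CB=(1,0)^T$ and $CAB=(0,1)^T$. Every closed-loop polynomial $s^3+k_1s^2+k_2s-1$ has a positive root. So every averaged system is unstable, for every gain and every $N$. Nevertheless, one constant gain attains a prescribed decay rate on all the networks of the theorem.
\end{remark}

\section{Examples}

The gains in Lemma \ref{design} may be large. In the two examples below, resonance holds at every coupling strength, and it can be verified by hand.

\medskip\noindent\textbf{Example 1 (symmetric platoon).}
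Let
\[
A=\begin{pmatrix}a&1\\0&a\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}0&0\\k_1&k_2\end{pmatrix},\qquad k_1,k_2>0 .
\]
For $a=0$ these are double integrators with relative position and velocity feedback. Condition (R1) is clear. The only line invariant under $A$ is not invariant under $\Gamma$, and $\Gamma/k_2$ is a rank-one idempotent. Lemma \ref{lie} gives (R2).

For (R3), fix a small $s>0$ and put $M_0=e^{s(E_{12}-\Gamma)}$, so that $(M_0)_{21}=-k_1s+O(s^2)<0$. The word $e^{s'A}e^{s(A-\Gamma)}$ equals $e^{a(s+s')}e^{s'E_{12}}M_0$. The matrix $e^{s'E_{12}}M_0$ has determinant $e^{-k_2s}$ and trace $\tr M_0+s'(M_0)_{21}$. As $s'\to\infty$, one of its eigenvalues tends to $-\infty$ and the other tends to $0$ from below. So the word is a flip for large $s'$.

Let the followers form a path with the leader attached at one end, and let switching be unrestricted. Then $\bar d=2-1/N$, and the smallest eigenvalue of the full structure matrix is $4\sin^2\frac{\pi}{4N+2}$. Every averaged structure matrix has an eigenvalue $\lambda$ no larger than this, and $\alpha(A-\lambda\Gamma)\ge a-k_2\lambda/2$. Hence
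\[
\alpha(\bar\cA)\ge a-2k_2\sin^2\frac{\pi}{4N+2},
\qquad\text{whereas}\qquad
\gamma^*=a-k_2\Big(1-\frac1{2N}\Big).
\]
For $a=0$, scheduling raises the asymptotic decay rate from $O(N^{-2})$ to nearly $k_2$ for large $N$. For $a=1$ and $k_2=3$, every averaged system is unstable as soon as $N\ge2$, while $\gamma^*=-2+3/(2N)$ is negative for all $N$.

\medskip\noindent\textbf{Example 2 (oscillators).}
Let $A=aI+\omega J$, where $\omega>0$ and $J=E_{12}-E_{21}$. Write $\Gamma=\Sigma+\chi J$ with $\Sigma$ symmetric, and suppose that $\det\Sigma<0<\tr\Sigma$. Since $\det\Gamma=\det\Sigma+\chi^2$, this includes every nonsymmetric rank-one $\Gamma$ of positive trace.

The brackets $[A,\Gamma]$ and $[A,[A,\Gamma]]$ span the traceless symmetric matrices, which generate $sl_2$. So (R1) and (R2) hold. For small $s>0$ and $t=(\pi+\chi s)/\omega$,
\[
e^{(t-s)A}e^{s(A-\Gamma)}=-e^{at}\big(I-s\Sigma+O(s^2)\big).
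\]
This is a flip, because $\Sigma$ has one eigenvalue of each sign. On every network satisfying Assumption \ref{net}, some schedule therefore achieves consensus if and only if $2a<\bar d\,\tr\Gamma$.

\section{Conclusions}

For resonantly coupled linear agents on an undirected connected network, the best exponent attainable by scheduling links is the bound given by Liouville's formula. It depends on the network only through the largest admissible mean degree, and it is approached with a dwell time fixed by a single agent. For stabilizable and detectable agents with independent $CB$ and $CAB$, one constant output gain then serves all such networks under unrestricted switching, with no observers. Two questions remain open. One is how the shortest stabilizing period and the overshoot grow with $N$. The other is the optimal exponent when no flip exists.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{semigroup}]
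Since $S$ is open, it contains a matrix with simple eigenvalues whose arguments are rational multiples of $\pi$. A power of this matrix is diagonalizable with positive eigenvalues. After a further perturbation and a change of basis, $S$ contains
\[
h=\diag(h_1,\dots,h_q),\qquad h_1>\dots>h_q>0 .
\]
Suppose that in this basis every $\Delta_k$, $1\le k<q$, vanishes somewhere on $S$. We show that $I\in S$. This suffices, because an open semigroup containing $I$ contains the connected group $GL_q^+$.

\medskip\noindent(1) Fix $k$. Let $\mathcal B_k$ be the group of invertible block upper triangular matrices with one $2\times2$ diagonal block, in positions $k$ and $k+1$, and all other diagonal blocks of size one. Let $S_k$ be the set of these $2\times 2$ blocks of the matrices in $S\cap\mathcal B_k$. It is an open semigroup of invertible matrices. We claim that every matrix in $GL_2^+$ has a positive multiple in $S_k$.

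Take $g\in S$ with $\Delta_k(g)=0$. We may assume that $\Delta_j(g)\ne0$ for all $j\ne k$. To see this, write the leading $k\times k$ block as a product of a $k\times(k-1)$ matrix and a $(k-1)\times k$ matrix. A generic small perturbation of the factors makes $\Delta_1,\dots,\Delta_{k-1}$ nonzero. The block then has rank $k-1$. With this block fixed, each $\Delta_j$ with $j>k$ is a nonzero polynomial in the remaining entries, which we perturb next.

Block Gaussian elimination gives $g=LY$, where $L$ is lower triangular with unit diagonal and $Y\in\mathcal B_k$. Since $\Delta_k(Y)=\Delta_k(g)=0$, we have $Y_{kk}=0$. As $j\to\infty$, $h^jL^{-1}h^{-j}\to I$. So for large $j$,
\[
h^{j+1}Y=\big(h\cdot h^jL^{-1}h^{-j}\big)\,h^jg\in S .
\]
Thus $S_k$ contains a matrix $X$ with $X_{11}=0$. It also contains $D=\diag(h_k,h_{k+1})$. For large $j$ we can replace $X_{11}$ by $-(h_{k+1}/h_k)^jX_{22}$ without leaving $S_k$. Then $D^jX$ has trace zero, so its fourth power is a positive multiple of $I$. The positive multiples of elements of $S_k$ therefore form an open semigroup containing $I$, and the claim follows.

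\medskip\noindent(2) Let $\Lambda\subseteq\R^q$ be the set of vectors $(\ln|g_{11}|,\dots,\ln|g_{qq}|)$ with $g\in S$ upper triangular. It is a nonempty open additive semigroup, invariant under adding multiples of $\mathbf 1$. Let $\mathcal C$ be the closed convex cone that it generates. Then $\pm\mathbf 1\in\mathcal C$.

Take $x\in\Lambda$ with $x_k\ne x_{k+1}$, and a corresponding matrix $g$. Some $P\in GL_2^+$ conjugates the $2\times2$ block of $g$ to $\diag(g_{k+1,k+1},g_{kk})$. By (1), there are $g',g''\in S\cap\mathcal B_k$ whose blocks are positive multiples of $P$ and $P^{-1}$. The matrices $g'g^jg''\in S$ are upper triangular. Their vectors in $\Lambda$ are $jx'+O(1)$, where $x'$ is $x$ with entries $k$ and $k+1$ exchanged. Hence $x'\in\mathcal C$.

Such $x$ are dense in $\Lambda$, and $k$ is arbitrary. So $\mathcal C$ is invariant under all permutations of coordinates. Averaging an interior point of $\mathcal C$ over the permutations shows that a multiple of $\mathbf 1$ is interior to $\mathcal C$. Since $\pm\mathbf 1\in\mathcal C$, it follows that $\mathcal C=\R^q$.

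\medskip\noindent(3) The rational points of $\Lambda$ generate a dense convex cone, which must be all of $\R^q$. Take a rational $x\in\Lambda$. By Carath\'eodory's theorem, $-x$ is a nonnegative combination of linearly independent rational points of $\Lambda$. The coefficients are then rational, and clearing denominators gives $0\in\Lambda$.

So $S$ contains a triangular matrix with diagonal entries $\pm1$. Its square is unipotent, and is similar to a direct sum of companion matrices of polynomials $(z-1)^r$. Replace each of these polynomials by a nearby real polynomial whose roots are distinct roots of unity. The resulting matrix lies in $S$ and has finite order. Therefore $I\in S$.
\end{proof}

\end{document}
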